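# Lean Clients, Busy Server: A Tight Computation–Communication Trade-off for Decoupled Hybrid Split Learning with Aligned Local Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In split federated learning (SFL) with auxiliary networks, clients can train a local loss by zeroth-order (ZO) updates while the server uses first-order (FO) updates. If the local loss has low effective rank $\kappa$, the cost of optimizing it does not depend on the client dimension $d$. We show that the cost of the whole system does.

We study protocols with no server feedback and one fresh upload per server gradient. The losses are $L$-smooth with initial gap $\Delta$, the gradient variance satisfies $\epsilon^2\ll\sigma^2\le L\Delta$, and the local gradient never opposes the global one. With FO clients, both sides reach $\epsilon$-stationarity in $O(Q_0)$ queries, where $Q_0=L\Delta\sigma^2/\epsilon^4$. With ZO clients making $Q_c\gtrsim\kappa Q_0$ forward passes, we prove that the optimal number of uploads is $\Theta(Q_0+dQ_0^2/Q_c)$. For $\kappa\le\sqrt d$, the optimal total cost is therefore $\Theta(\sqrt d\,Q_0)$.

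If the two gradients also differ by at most $\sqrt{L\Delta}$ and $\kappa=O(1)$, the total cost falls to $\Theta(d^{1/3}Q_0)$ for convex local losses. For nonconvex local losses it remains $\Theta(\sqrt d\,Q_0)$ whenever $d^4\lesssim L\Delta/\epsilon^2\le e^{cd}$.

## I. Introduction

Split federated learning places the first layers of a model on edge devices and the rest on a server [2]. An auxiliary head gives each client its own loss, so the server need not return gradients [3]. HERON-SFL, proposed by Kou, Chen, Yang and Shen [1], also removes backpropagation from the clients by training this loss with forward passes only. Its analysis reports a rate of order $\sqrt{d/T}$ after $T$ rounds. For local losses of effective rank $\kappa$, it reports $\sqrt{\kappa/T}$ plus a drift term, which is taken to vanish for i.i.d. clients.

Low effective rank helps because ZO noise in flat directions barely changes the local loss [4]. Those directions need not be flat for the server, which must adapt to whatever client model it receives. This leads to the question: *if the local loss has low effective rank and is a faithful guide to the global loss, can forward-only clients keep both their computation and their uploads independent of $d$?*

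In the worst case they cannot. Let $q_c$ and $q_s$ be the numbers of forward passes and uploads, in units of the FO cost $Q_0=L\Delta\sigma^2/\epsilon^4$. All results concern protocols without server feedback or reuse of uploads, aligned local losses (Assumption 4), and the regime $\epsilon\ll\sigma\le\sqrt{L\Delta}$. Our contributions are the following.

- **A product law.** For $q_c\ge1$, every randomized protocol needs $q_cq_s=\Omega(d)$, even if $\kappa=1$ and the client solves a logistic regression. For $q_c\gtrsim\kappa$, a retuned variant of HERON-SFL needs only $q_s=O(1+d/q_c)$. For $\kappa\le\sqrt d$, the minimax squared gradient after $Q$ queries thus scales as $d^{1/4}/\sqrt Q$.
- **Bounded gradients do not remove the obstruction.** When $d^4\lesssim L\Delta/\epsilon^2\le e^{cd}$, the product law holds on instances whose gradients have a dimension-free bound. This requires a nonconvex local loss. For convex local losses with gradient mismatch at most $\sqrt{L\Delta}$ and $\kappa=O(1)$, the optimal overhead is $\Theta(d^{1/3})$.
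- **Very accurate auxiliary networks do not remove it either.** If the local gradient is everywhere within $\epsilon/2$ of the true client gradient and $\kappa=O(1)$, the optimal overhead for end-to-end stationarity is $\Theta\big(1+(d\epsilon^2/L\Delta)^{1/3}\big)$.

## II. Related Works

### A. Split Federated Learning

Analyses of decoupled training usually bound the client and server gradients separately, and control their interaction by an assumption on the drift of the activations [1], [3], [5]. We make no such assumption, and instead determine the cost of the interaction. FSL-SAGE [6] fits the auxiliary network to server gradients, which motivates our mismatch parameter. Ampere [7] trains the client block before the server block, and one of our upper bounds uses that schedule. HOSL [8] and HO-SFL [9] combine ZO clients with an FO server that does send feedback. They prove dimension-dependent upper bounds.

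### B. Zeroth-Order Optimization and Lower Bounds

Dimension-free ZO rates under low effective rank appear in [4], [10]. The damage caused by ZO drift was observed in [11], and [12] describes the drift as a random walk in flat directions.

Dimension-dependent lower bounds are known for convex losses [13]. For smooth nonconvex losses, $\Omega(d\epsilon^{-4})$ was proved on balls by Zhang et al. [14] and globally by Xia and Yuan [15]. Those results impose no rank condition. Under a trace condition, Peng et al. [16] prove a dimension-dependent bound for deterministic methods. No result about a single loss can imply ours, because a randomized method solves our client problem in $O(Q_0)$ queries. To our knowledge, no joint lower bound on the two costs was known.

We borrow several tools:

- The Gaussian posterior calculation under sample reuse, the clock coordinate and the shadow oracle follow [14].
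- The server construction builds on the zero-chains, random rotations and Bernoulli masking of [17], [18].
- A two-level construction that enlarges the gap at a fixed Lipschitz constant appears, for value queries, in [15].
- The upper bounds use the descent arguments of [4], [19].

## III. Preliminaries

### A. SFL with Auxiliary Network

Let $x\in\mathbb R^d$ collect the parameters trained by the clients, and let $y\in\mathbb R^{d_s}$ be the server parameters. The dimension $d_s$ is unrestricted. The local loss is $g(x)=\mathbb E\,\ell(x;\xi)$, the global loss is $f(x,y)$, and training starts at $(0,0)$. All clients sample from the same distribution.

**Definition 1 (Decoupled protocol).** A protocol with budgets $(Q_c,Q_s)$ consists of two adaptive randomized strategies.

- The clients act jointly. They evaluate $\ell(x;\xi)$ at most $Q_c$ times, at any points and on fresh or previously drawn samples. They receive nothing from the server, and output checkpoints $x^1,\dots,x^J$.
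- The server sees everything the clients do. It queries at most $Q_s$ stochastic estimates of $\nabla_yf(x,y)$ at any points, each on a fresh upload. It outputs $y^1,\dots,y^J$.

This covers any number of clients, local steps, batch sizes and upload periods. As in [3], [5], each side is measured by the loss it optimizes:
$$\mathcal E(x,y)=\|\nabla g(x)\|^2+\|\nabla_yf(x,y)\|^2 .$$
A protocol is *$\epsilon$-accurate* on a class if $\mathbb E\min_i\mathcal E(x^i,y^i)\le\epsilon^2$ on every instance of the class.

### B. Zeroth-Order Gradient Estimator

Our upper bounds use the two-point estimator
$$\hat\nabla\ell(x;\xi,u)=\frac d\mu\big[\ell(x+\mu u;\xi)-\ell(x;\xi)\big]u,\qquad u\sim\mathrm{Unif}(\mathbb S^{d-1}). \tag{1}$$
With $L,\Delta,\sigma$ as in Section V, we write
$$Q_0=\frac{L\Delta\sigma^2}{\epsilon^4},\qquad q_c=\frac{Q_c}{Q_0},\qquad q_s=\frac{Q_s}{Q_0},\qquad D^2=\frac{d\sigma^2\Delta^2}{\epsilon^4Q_c}=\frac\Delta L\cdot\frac d{q_c}. \tag{2}$$
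Up to a constant, $D^2$ bounds the total squared noise that a tuned ZO run injects into $x$.

## IV. Proposed Construction and Matching Protocol

The hard instances have three components, which Appendix A specifies. The fourth item below is the protocol that matches them.

**1. Local Loss.** The gradient flow of $g$ follows a hidden track, which $Q_c$ forward passes cannot locate accurately. In the convex instance the track is a line, and the clients finish at distance $\Omega(D)$ from it. In the nonconvex instance it has $\Theta(d)$ stages, each inside a hidden tube of width $\Theta(D/\sqrt d)$. Each tube holds one secret bit that can be read only from inside.

**2. Switch.** A function $\chi(x)\in[0,1]$ vanishes at the origin and never increases along the gradient flow of $g$. It equals one at the stationary points that the clients are able to find. In the nonconvex instance it counts wrong bits. This makes its gradient $\sqrt d$ times smaller at the same curvature.

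**3. Server Loss.** Up to scaling, $f(x,y)=g(x)+\chi(x)\Phi(y)+\Omega(y)$, where $\Phi\ge0$ is a long hard chain and $\Omega\ge0$ is a regularizer. Since $\chi(0)=0$, the chain adds nothing to the initial gap. Once $\chi=1$, the server must traverse all of it.

**4. Matching Protocol.** Use $T\ge400L\Delta/\epsilon^2$ rounds, with $Q_c=2BT$ and $Q_s=ST$, and set
$$\eta_c=\frac{200\Delta}{T\epsilon^2},\qquad \eta_s=\frac{\epsilon^2}{48L\sigma^2},\qquad 0<\mu\le\frac{\min\{D,\sqrt{\Delta/L}\}}{\eta_cTdL}. \tag{3}$$
In round $t$, the server takes $S$ stochastic gradient steps of size $\eta_s$ on $f(x_t,\cdot)$. The clients then average $B$ independent copies of (1) and take one step of size $\eta_c$. The output is a uniformly random server query point. We call this the *concurrent* protocol. It is HERON-SFL with one local step per round, one direction per sample, and new step sizes.

In the *deferred* protocol the clients run first and pick a uniformly random $x_t$, $0\le t<T$. The server takes all $Q_s$ steps at that point and outputs a uniformly random query point.

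## V. Theoretical Analysis

### A. Convergence Analysis

**Assumption 1 (Smoothness and gap).** *The functions $f$ and $g$ are $L$-smooth, $f(0,0)-\inf f\le\Delta$, and $g(0)-\inf g\le\Delta$. Also $\mathbb E\|\nabla\ell(x;\xi)-\nabla\ell(x';\xi)\|^2\le L^2\|x-x'\|^2$.*

**Assumption 2 (Bounded variance).** *The sample gradient $\nabla\ell(x;\xi)$ and the server's estimate are unbiased for $\nabla g$ and $\nabla_yf$, respectively. Each has variance at most $\sigma^2$.*

**Assumption 3 (Low effective rank).** *For some $\kappa\ge1$ there is a matrix $0\preceq H\preceq LI$ with $\operatorname{tr}H\le\kappa L$ and $\nabla^2g(x)\preceq H$ for all $x$.*

**Assumption 4 (Aligned local loss).** *For some $\zeta\in(0,\infty]$ and all $(x,y)$,*
$$\langle\nabla_xf(x,y),\nabla g(x)\rangle\ge0,\qquad\|\nabla_xf(x,y)-\nabla g(x)\|\le\zeta .$$
*We write $\bar\zeta=\zeta/\sqrt{L\Delta}$.*

**Remark 1.** Raising the top eigenvalue of $H$ to $L$ gives $\operatorname{tr}H/\|H\|\le\kappa+1$, which is the form used in [1], [4]. Assumption 4 says that the gradient flow of the local loss never increases the global loss. Our lower bounds therefore do not come from a misleading auxiliary network.

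**Theorem 1 (Lower bound).** *There are universal constants $c_0,C_0>0$ with the following property. Suppose that*
$$d\ge C_0,\qquad C_0\epsilon\le\sigma\le\sqrt{L\Delta},\qquad q_c\ge1,\qquad J\le\exp\big(c_0\min\{d,L\Delta/\epsilon^2\}\big). \tag{4}$$

*(a) If a decoupled protocol is $\epsilon$-accurate under Assumptions 1–4 with $\kappa=1$ and $g$ convex, then*
$$q_s\ge c_0\Big(1+\min\Big\{\frac d{q_c},\ \bar\zeta\sqrt{\frac d{q_c}}\Big\}\Big).$$

*(b) Suppose also that $\epsilon\le c_0\sqrt{L\Delta}/d^2$ and $Q_c\le e^{c_0d}$. If the protocol is $\epsilon$-accurate for nonconvex $g$ as well, then*
$$q_s\ge c_0\Big(1+\min\Big\{\frac d{q_c},\ \frac{\bar\zeta d}{\sqrt{q_c}}\Big\}\Big).$$
*In particular, $q_cq_s\ge c_0d$ as soon as $\bar\zeta\ge q_c^{-1/2}$.*

*Both statements also hold with $\|\nabla f\|^2$ in place of $\mathcal E$. The hard instances satisfy $\|\nabla_xf\|\le\sigma+\zeta$ and $\|\nabla_yf\|\le C_0(d\epsilon^2L\Delta)^{1/4}$ everywhere.*

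**Remark 2.** Take $\bar\zeta=1$ in part (b). The clients are i.i.d., the effective rank is constant, and $\|\nabla f\|=O(\sqrt{L\Delta})$. The drift assumption of [1] holds trivially, since an $L_1$ distance between distributions is at most 2. Yet no decoupled protocol has a dimension-free rate.

This does not contradict the literal statement of [1, Theorem 2]. That statement retains a drift term, and its $\sigma^2$ bounds the error of the ZO estimator. As $\mu\to0$, the estimator's second moment tends to $d\,\mathbb E\|\nabla\ell\|^2$, so that constant generally contains a factor $d$. Theorem 1 shows that the dimension cannot be removed when $\sigma^2$ measures the noise in the data.

**Theorem 2 (Upper bound).** *Let Assumptions 1–4 hold, with $\epsilon\le\min\{\sigma,\sqrt{L\Delta}\}$ and $q_c\ge C\kappa$ for a large universal $C$. The single output satisfies $\mathbb E\,\mathcal E\le\epsilon^2/4$ in each of the following cases.*

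*(a) The protocol is concurrent and $q_s\ge C(1+d/q_c)$.*

*(b) The protocol is deferred, $q_s\ge C(1+\bar\zeta\sqrt{d/q_c})$, and either $g$ is convex or $\zeta\le\epsilon$.*

*If $\zeta\le\epsilon/2$, then also $\mathbb E\|\nabla f\|^2\le\epsilon^2$.*

**Remark 3.** With sample gradients in place of (1), the proof of part (a) holds with $d$ and $\kappa$ replaced by 1. FO clients thus need only $q_c,q_s=O(1)$ on the same class. The factor $d$ is entirely the price of forward-only training.

### B. Resource Cost Analysis

**Corollary 1 (Total cost).** *Let $d\ge C_0$, $C_0\epsilon\le\sigma\le\sqrt{L\Delta}$ and $J=1$. Under Assumptions 1–4, the least value of $q_c+q_s$ over $\epsilon$-accurate decoupled protocols has the order shown in Table I, provided $\kappa$ is at most of that order.*

**Table I. Optimal total cost, in units of $Q_0$.**

| Mismatch $\zeta$ | Local loss | Further condition | Order of $q_c+q_s$ |
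|---|---|---|---|
| $\infty$ | convex or general | none | $\sqrt d$ |
| $\sqrt{L\Delta}$ | general | $Cd^4\le L\Delta/\epsilon^2\le e^{cd}$ | $\sqrt d$ |
| $\sqrt{L\Delta}$ | convex | none | $d^{1/3}$ |
| $\epsilon/2$ | convex or general | none | $1+(d\epsilon^2/L\Delta)^{1/3}$ |

The last row also holds for the criterion $\|\nabla f\|^2$. In the first two rows, the trade-off has three consequences.

*1) Communication load.* Keeping the uploads at the FO level requires $\Omega(dQ_0)$ forward passes. That is the usual ZO cost without any rank assumption.

*2) Client computation.* Keeping the forward passes at $O(\kappa Q_0)$ requires $\Omega(dQ_0/\kappa)$ uploads.

*3) Step sizes.* By (3), the client step per sample is $\eta_c/B\asymp\eta_s/q_c$. At the optimal balance, it is smaller than the server step by a factor of order $\sqrt d$.

## VI. Conclusion

In decoupled hybrid SFL, low effective rank lets the clients pass the cost of dimension to the server, but it does not remove that cost. We determined the trade-off up to constants in the regimes above.

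The instances are worst-case smooth functions, and we make no claim about particular networks. For nonconvex $g$, our bounds do not match at every intermediate $\zeta$ and accuracy. We also do not prove that $q_c\gtrsim\kappa$ is necessary. The effects of server feedback and of reusing uploads remain open.

## Appendix A. Proofs of Theorems

### A. Notation and Problem Setup Recap

The letters $c,C$ denote universal constants that may change from line to line. The constants $c_0,C_0$ are chosen last. Matrix norms are operator norms, and symbols introduced inside a proof are local to it.

Fix a smooth, odd, nondecreasing function $\phi$ with $\phi=0$ on $[0,\frac12]$ and $\phi=1$ on $[1,\infty)$.

We use three facts about a standard Gaussian $Z\in\mathbb R^l$. Anderson's inequality [20] gives $\Pr(\|Z+a\|\le t)\le\Pr(\|Z\|\le t)$ for all $a$ and $t$. The tail bounds of [21] give $\Pr(\|Z\|^2\le l/2)\le e^{-l/16}$ and $\Pr(\|Z\|^2\ge4l)\le e^{-l/2}$.

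**Definition 2 (Trap).** A *trap of width $D_1\ge D$* consists of a random sample loss $\ell$, a random smooth function $\chi:\mathbb R^d\to[0,1]$, and an event called *validity*, with the following properties.

- **(T1)** On validity, $g(0)-\inf g\le\Delta/2$ and Assumption 3 holds with $\kappa=1$. At every point, $\|\nabla^2g\|\le L/2$, $\mathbb E_\xi\|\nabla\ell\|^2\le\sigma^2$ and $\mathbb E_\xi\|\nabla^2\ell\|^2\le L^2$.
- **(T2)** On validity, $\chi(0)=0$, $\langle\nabla\chi,\nabla g\rangle\ge0$, $\|\nabla\chi\|\le C/D_1$ and $\|\nabla^2\chi\|\le C/D^2$.
- **(T3)** For every client strategy, with probability at least $0.9$, validity holds and every checkpoint satisfies $\|\nabla g(x^i)\|\ge2\epsilon$ or $\chi(x^i)=1$.

By Jensen's inequality along segments, (T1) implies the mean-square smoothness in Assumption 1.

### B. Proof of Theorem 1

#### 1) Preliminary Lemmas

The first lemma adapts [14, Lemmas 6.1 and 6.2].

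**Lemma 1 (Posterior after adaptive measurements).** *Let $k\ge6$, $v\sim\mathcal N(0,I_k/k)$ and $a_i=v+\tau\omega_i$, where the $\omega_i$ are independent standard Gaussians. An observer adaptively reads at most $N$ numbers of the form $\langle a_i,x\rangle$. Put $\iota=N/(k^2\tau^2)$.*

*(i) The posterior of $v$ is $\mathcal N(\bar v,\Sigma)$, where $\Sigma\preceq I/k$ and $\mathbb E\|\bar v\|^2\le\iota/(1+\iota)$.*

*(ii) For any $x$ chosen by the observer, $\operatorname{dist}(v,\mathbb Rx)^2\ge\frac1{12(1+\iota)}$ except with probability $e^{-k/48}$.*

*Proof.* Orthonormalize the directions used on each sample. Each nonredundant reading becomes $\langle v,e\rangle+\tau Z$, where $e$ is a unit vector determined by the past and $Z$ is standard normal given $v$ and the past. Multiplying the likelihoods gives a Gaussian posterior with
$$\Sigma^{-1}=kI+\tau^{-2}\sum ee^\top,\qquad\operatorname{tr}\Sigma^{-1}\le k^2(1+\iota).$$
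Hence $\operatorname{tr}\Sigma\ge k^2/\operatorname{tr}\Sigma^{-1}\ge1/(1+\iota)$. Since $\mathbb E\|\bar v\|^2=1-\mathbb E\operatorname{tr}\Sigma$, part (i) follows.

At least $k/2$ eigenvalues of $\Sigma$ are at least $\lambda=1/(2k(1+\iota))$. The span of their eigenvectors meets $x^\perp$ in a subspace of dimension $l\ge k/2-1\ge k/3$. Under the posterior, the projection of $v$ onto this subspace is distributed as $\sqrt\lambda Z$ plus an independent vector, with $Z$ standard Gaussian in $\mathbb R^l$. Its squared norm is therefore at least $\lambda l/2\ge\lambda k/6$, except with probability $e^{-l/16}$. ∎

**Lemma 2 (Convex trap).** *Under (4), there is a trap of width $D$ with convex $g$.*

*Proof.* Set
$$s=\frac\sigma{300\epsilon}\ge1,\qquad\tau=\frac s{\sqrt d},\qquad R=\frac\Delta{400\epsilon},\qquad b=R(1+\tau^2),\qquad\iota=\frac{Q_c}{ds^2}.$$
Draw $v\sim\mathcal N(0,I_d/d)$. Validity means $\frac12\le\|v\|^2\le2$, which fails with probability at most $8/d$ by Chebyshev's inequality. A sample is $a=v+\tau\omega$ with $\omega$ standard Gaussian. Let $\Pi$ project onto $v^\perp$, and define
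$$\ell(x;a)=100\epsilon b\log\big(1+e^{-\langle a,x\rangle/b}\big),\qquad\chi(x)=\phi\big(\|\Pi x\|/\rho\big),\qquad\rho=\frac R{200\sqrt\iota}.$$
By (2), $\rho$ is a constant multiple of $D$. Write $\varsigma(t)=1/(1+e^{-t})$.

*(T1).* Since $\mathbb E\|a\|^2\le3s^2$, we have $\mathbb E\|\nabla\ell\|^2\le\sigma^2/3$. Also $0\preceq\nabla^2\ell\preceq(25\epsilon/R)aa^\top$. The matrix $H=(25\epsilon/R)\mathbb Eaa^\top$ has trace at most $\sigma^2/(3\Delta)\le L/3$. Together with $\mathbb E\|a\|^4\le3(\mathbb E\|a\|^2)^2$, this gives the Hessian conditions.

For the gap, note that
$$g(0)-g(x)=100\epsilon b\,\mathbb E\log\big(2\varsigma(\langle a,x\rangle/b)\big).$$
The expectation is at most $\log2$. Moreover, $2\varsigma(\langle a,x\rangle/b)$ has mean one under $\mathcal N(0,\tau^2I)$. By the variational formula for relative entropy, the expectation is also at most $\|v\|^2/(2\tau^2)$. So the gap is at most $100\epsilon b\min\{1,\tau^{-2}\}\le200\epsilon R=\Delta/2$.

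*(T2).* Gaussian integration by parts gives
$$\nabla g(x)=-\lambda_1v+\lambda_2x,\qquad\lambda_1=100\epsilon\,\mathbb E\varsigma(-\langle a,x\rangle/b),\qquad0\le\lambda_2\le\frac{25\epsilon\tau^2}b\le\frac{25\epsilon}R.$$
The vector $\nabla\chi$ is a nonnegative multiple of $\Pi x$, and $\langle\Pi x,\nabla g\rangle=\lambda_2\|\Pi x\|^2\ge0$. The derivative bounds follow from $\rho\asymp D$.

*(T3).* Suppose $\langle v,x\rangle\le R/8$. Then $\langle a,x\rangle\le b$ with probability at least $\frac12$, so $\lambda_1\ge12.5\epsilon$. Hence $\langle\nabla g,v\rangle\le-6.25\epsilon+3.125\epsilon$, and $\|\nabla g\|\ge2\epsilon$.

It remains to treat checkpoints with $\langle v,x^i\rangle>R/8$. Each evaluation is an invertible function of some $\langle a,x\rangle$, so Lemma 1 applies. Put $\theta=\iota/(1+\iota)$ and $\nu=\min\{d,L\Delta/\epsilon^2\}$. Since $q_c\ge1$, we have $d\theta\ge\nu/2$. Let $e_i=x^i/\|x^i\|$. Consider the events
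$$\|\bar v\|\le4\sqrt\theta,\qquad|\langle v-\bar v,e_i\rangle|\le\sqrt\theta,\qquad\operatorname{dist}(v,\mathbb Re_i)^2\ge\frac1{12(1+\iota)}.$$
These events and validity hold for all nonzero checkpoints, except with probability
$$\tfrac1{16}+J\big(2e^{-\nu/4}+e^{-d/48}\big)+\tfrac8d\le0.1 .$$
When they hold, $\tan^2\angle(v,x^i)\ge1/(300\iota)$. Therefore
$$\|\Pi x^i\|^2=\frac{\langle v,x^i\rangle^2}{\|v\|^2}\tan^2\angle(v,x^i)\ge\frac{R^2}{38400\,\iota}\ge\rho^2,$$
and $\chi(x^i)=1$. ∎

**Lemma 3 (Nonconvex trap).** *Assume (4), the conditions of Theorem 1(b), and $LD^2\ge\Delta$. Then there is a trap of width $\sqrt d\,D$.*

*Proof.* **Construction.** Let $M=\lfloor d/4\rfloor$ and $k=d-1-M$. For a large constant $C_1$, put
$$N=\frac{4Q_c}M,\qquad\tau=\frac{\sqrt N}k,\qquad\Lambda=\frac{C_1\epsilon\tau\sqrt k}\sigma,\qquad\delta=\frac\Delta{16\epsilon M\Lambda}.$$
Then $\delta\asymp D/\sqrt d$ and $\Lambda\ge c\sqrt{L\Delta}/(\epsilon d)\ge cd/c_0$. So we may assume that $\Lambda/M$ exceeds any fixed constant.

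Write $x/\delta=(t,w,r)\in\mathbb R\times\mathbb R^k\times\mathbb R^M$, and let $s=t/\Lambda$. Stage $j\in\{1,\dots,M\}$ is the region $j-1<s<j$. Fix two smooth functions $\alpha,p:\mathbb R\to[0,1]$:

- $\alpha$ is supported in $(0,1)$ and equals 1 on $[\frac13,\frac23]$;
- $p$ is nondecreasing, equals 0 on $(-\infty,\frac13]$, and equals 1 on $[\frac23,\infty)$.

Put $\alpha_j(s)=\alpha(s-j+1)$, $p_j(s)=p(s-j+1)$ and $K=20(4\|\alpha'\|_\infty+2\|p'\|_\infty^2)$.

Draw independent vectors $v_j\sim\mathcal N(0,I_k/k)$ and uniform signs $b_j$. Validity means $\max_j\|v_j\|\le2$. Define
$$\gamma(s)=\sum_j\alpha_j(s)v_j,\qquad\varrho=\|w-\gamma(s)\|,\qquad u_j=\frac{b_jr_j}{\sqrt M},\qquad\beta(w)=1-\phi\Big(\frac{\|w\|}{2M}\Big),$$
$$P(s,w,r)=K\beta(w)\Big(\tfrac12\|w\|^2-\langle\gamma(s),w\rangle\Big)-5M\big(1-\phi(5\varrho)\big)\sum_jp_j'(s)(1+\tanh u_j). \tag{5}$$
The first term attracts $w$ to the hidden curve $\gamma$. The second acts only within distance $\frac15$ of that curve, where it pushes $r_j$ toward the sign $b_j$.

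Let $\theta(s)=\int_0^s(1-p(z-M))\,dz$. A sample consists of independent standard Gaussians $\omega_1,\dots,\omega_M\in\mathbb R^k$. Set
$$\tilde g=-\Lambda\theta(s)+\frac P\Lambda,\qquad\tilde\ell=\tilde g-\frac{K\tau}\Lambda\beta(w)\sum_j\alpha_j(s)\langle\omega_j,w\rangle,$$
$$h=\int_0^\varrho\phi(10z)\,dz+\sum_jp\big(p_j(s)-u_j\big).$$
Finally, let $\ell(x;\xi)=4\epsilon\delta\,\tilde\ell(x/\delta;\xi)$ and $\chi(x)=\phi\big(4h(x/\delta)/M\big)$.

**(T1).** At each $s$, at most one index contributes to the sums in $P$ and $\tilde\ell$. On validity, $|P|\le CM^2$ and $\|\nabla P\|,\|\nabla^2P\|\le CM$. Since $\Lambda/M$ is large,
$$|P|\le\Lambda^2,\qquad|\partial_t\tilde g+\theta'(s)|\le\tfrac12,\qquad\|\nabla\tilde g\|\le2,\qquad\|\nabla^2\tilde g\|\le CM/\Lambda. \tag{6}$$
We have $\tilde g(0)=0$ and $\theta\le M+1$, so the gap of $g$ is at most $4\epsilon\delta\cdot2M\Lambda=\Delta/2$. Also
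$$\|\nabla^2g\|\le\frac{C\epsilon M}{\delta\Lambda}\le\frac{C\epsilon^2M^2}\Delta\le\frac L{2d},$$
so Assumption 3 holds with $H=(L/2d)I$.

The function $\beta(w)\langle\omega,w\rangle$ has value, gradient and Hessian bounded by $CM\|\omega\|$, $C\|\omega\|$ and $C\|\omega\|/M$, respectively. Each $t$-derivative of $\alpha_j$ contributes a factor $1/\Lambda\le1/M$. So for large $C_1$,
$$\big(\mathbb E\|\nabla(\ell-g)\|^2\big)^{1/2}\le\frac{C\epsilon\tau\sqrt k}\Lambda\le\frac\sigma2,\qquad\big(\mathbb E\|\nabla^2(\ell-g)\|^2\big)^{1/2}\le\frac\sigma{2M\delta}\le\frac{C\sigma}{\sqrt d\,D}\le\frac L2.$$
The last step uses $\sigma\le\sqrt{L\Delta}\le LD$ and $d\ge C_0$. Since $\|\nabla g\|\le8\epsilon\le\sigma/2$, (T1) holds.

**(T2).** We have $h(0)=0$. Each of the $M$ partial derivatives of $h$ in $r$ is $O(M^{-1/2})$, and at most one $p_j$ varies at any $s$. Hence $\|\nabla h\|,\|\nabla^2h\|\le C$. It follows that
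$$\|\nabla\chi\|\le\frac C{M\delta}\le\frac C{\sqrt d\,D},\qquad\|\nabla^2\chi\|\le\frac C{M\delta^2}\le\frac C{D^2}.$$

We now prove alignment. If $\|w\|\ge M$, then $h\ge M-3>M/4$, so $\nabla\chi=0$. Otherwise $\beta=1$ nearby. Let a dot denote differentiation along $-\Lambda\nabla\tilde g$. By (5) and (6),
$$|\dot s|\le2,\qquad\dot w=-K'(w-\gamma(s))\ \text{ for some }K'\ge K,\qquad\dot u_j=5\big(1-\phi(5\varrho)\big)p_j'(s)\operatorname{sech}^2u_j\ge0 .$$
For $\varrho\ge\frac1{20}$, the choice of $K$ gives
$$\dot\varrho\le-K\varrho+4\|\alpha'\|_\infty\le-2\|p'\|_\infty^2 .$$
Furthermore,
$$\dot h=\phi(10\varrho)\dot\varrho+\sum_jp'(p_j-u_j)\,(p_j'\dot s-\dot u_j).$$
The first term is zero for $\varrho\le\frac1{20}$, so it is never positive. At most one summand is nonzero. There are two cases.

- If $\varrho\le\frac1{10}$, a nonzero summand has $|u_j|\le1$. Then $\dot u_j\ge5p_j'\operatorname{sech}^21\ge2p_j'$, so the summand is nonpositive.
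- If $\varrho>\frac1{10}$, the first term is at most $-2\|p'\|_\infty^2$, and the sum is at most $2\|p'\|_\infty^2$.

Thus $\dot h\le0$, which gives $\langle\nabla\chi,\nabla g\rangle\ge0$.

**(T3).** Consider a shadow oracle that omits the second term of (5) during the first $\lfloor N\rfloor$ queries in each stage, and answers truthfully otherwise. Queries outside all stages reveal nothing.

Fix $j$ and condition on all variables of the other stages. Each of the first $\lfloor N\rfloor$ shadow answers in stage $j$ is a known function of $\langle v_j+\tau\omega_j,w\rangle$. By Lemma 1(ii) with $\iota\le1$, each of these queries satisfies $\|w-v_j\|\ge24^{-1/2}>\frac15$, except with probability $e^{-k/48}$. At such a query the omitted term vanishes, because $p_j'(s)\ne0$ implies $\gamma(s)=v_j$. So the shadow and true runs coincide, except with probability $4Q_ce^{-k/48}$.

At most $M/4$ stages receive more than $N$ queries. The shadow run never reads the signs of the other stages, so those signs remain independent and uniform given its transcript. By Hoeffding's inequality, each checkpoint has $u_j\le0$ for at least $M/4$ indices, except with probability $e^{-M/24}$.

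Suppose such a checkpoint has $\|\nabla g\|<2\epsilon$. Then (6) forces $s>M$, so every $p_j(s)$ equals 1. Each index with $u_j\le0$ contributes 1 to $h$. Hence $h\ge M/4$ and $\chi=1$. The total failure probability is at most
$$Me^{-k/2}+4Q_ce^{-k/48}+Je^{-M/24}\le0.1 .\qquad∎$$

We turn to the server. The standard chain of length $n$ has gradients of order $\sqrt n$ [17]. To obtain a dimension-free gradient bound, we reduce this to $n^{1/4}$. Let $P_k$ set all coordinates after the $k$-th to zero, with $P_{n+1}=I$.

**Lemma 4 (A chain with small gradient).** *For $m\ge2$ and $n=m(m+1)$, there is a smooth $F:\mathbb R^n\to[0,Cm^2]$ with the following properties.*

*(i) $|\partial_iF|\le C$ for all $i$, $\|\nabla F\|\le C\sqrt m$, and $\|\nabla^2F\|\le C$.*

*(ii) If $|z_i|\le\frac12$ for all $i>k$, then $F(z)=F(P_{k+1}z)$.*

*(iii) If $|z_n|<1$, then some $i$ satisfies $|z_i|\le m$ and $\partial_iF(z)\le-\frac25$.*

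*Proof.* Order the coordinates in $m$ blocks $(z_{j,1},\dots,z_{j,m+1})$, and write $w_j=z_{j,m+1}$. Define
$$\Gamma_j=\tanh z_{j,1}+\sum_{i=1}^m\big[2\phi(z_{j,i})+\phi(z_{j,i})^2\tanh z_{j,i+1}\big].$$
Then $|\Gamma_j|\le4m$, and all partial derivatives of $\Gamma_j$ lie in $[0,C]$. Its Hessian is tridiagonal with bounded entries.

Let $A_0=1$, $A_j=\phi(w_j/m)^2$, and $\gamma_j=A_{j-1}\prod_{i=j}^m(1-A_i)$. The vector $(\gamma_j)$ is affine in each $A_i$, and its $\ell_1$ norm on $[0,1]^m$ is $1-A_m\le1$. Its first and mixed second derivatives in $A$ therefore have $\ell_1$ norms at most 2 and 4. Consequently,
$$\sum_j|\partial_{w_i}\gamma_j|\le C/m,\qquad\sum_j|\partial_{w_i}\partial_{w_l}\gamma_j|\le C/m^2. \tag{7}$$
In particular, $\sum_j|\Gamma_j\partial_{w_i}\gamma_j|\le C_2$ for a universal $C_2$.

Let $\Xi(w)=\int_0^w\phi(z)^2\big(1-\phi(z/(2m))^2\big)dz$. Then $|\Xi|\le2m$, and $\Xi'=1$ for $1\le|w|\le m$. Set
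$$F=Cm^2-\sum_j\gamma_j\Gamma_j-(C_2+1)\sum_j\Xi(w_j),$$
with $C$ large enough that $F\ge0$.

(i) The term $\sum_j\gamma_j\nabla\Gamma_j$ has bounded entries and norm $O(\sqrt m)$. The rest of $\nabla F$ has at most $m$ nonzero entries, each bounded. The Hessian has four kinds of terms, each of norm $O(1)$:

- $\sum_j\gamma_j\nabla^2\Gamma_j$ is bounded because $\sum_j\gamma_j\le1$.
- $\sum_j\Gamma_j\nabla^2\gamma_j$ is an $m\times m$ block with entries $O(1/m)$, by (7).
- $\sum_j\nabla\gamma_j\nabla\Gamma_j^\top$, which appears with its transpose, has $m$ nonzero rows of norm $O(m^{-1/2})$, by (7).
- The terms $\Xi''$ form a bounded diagonal matrix.

(ii) For $w_j$ after position $k$, both $A_j$ and $\Xi(w_j)$ vanish. A bracket in $\Gamma_j$ vanishes when its first coordinate lies after position $k$. If $z_{j,1}$ lies after position $k+1$, then $A_{j-1}=0$, so $\gamma_j=0$. No remaining term involves a coordinate after position $k+1$.

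(iii) If $1\le|w_j|\le m$ for some $j$, then $\partial_{w_j}F\le C_2-(C_2+1)=-1$. Otherwise every $A_i$ is locally constant and equals 0 or 1, and $A_m=0$. Exactly one $\gamma_j$ equals 1, the others vanish, and $|w_j|<1$. Take the first coordinate in block $j$ of absolute value less than 1. The corresponding partial derivative of $F$ is at most $-\operatorname{sech}^21<-\frac25$. ∎

**Lemma 5 (Hard server problem).** *Let $m\ge2$, $0<p\le1$ and $J\ge1$. For large $d_s$, there are a random function $\Phi:\mathbb R^{d_s}\to[0,Cm^2]$ and a fixed function $\Omega\ge0$ with $\Omega(0)=0$, such that:*

*(i) both have gradients bounded by $C\sqrt m$ and Hessians bounded by $C$;*

*(ii) $\nabla\Phi$ has an unbiased oracle $\hat\nabla\Phi$ of variance at most $C/p$;*

*(iii) for any algorithm making at most $m^2/(20p)$ oracle calls, with probability at least $0.9$ all $J$ outputs satisfy $\|\nabla(\Phi+\Omega)\|\ge\frac15$.*

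*Proof.* Let $U=(u_1,\dots,u_n)$ be a uniformly random orthonormal frame in $\mathbb R^{d_s}$. For $R\ge m^2$, put
$$\beta(y)=1-\phi\Big(\frac{\|y\|}{2R}\Big),\qquad\Phi_k(y)=\beta(y)F(P_kU^\top y),\qquad\Phi=\Phi_n .$$
Then $\|\nabla^2\Phi\|\le C$ and $\|\nabla\Phi\|\le C_3\sqrt m$, with $C_3\ge1$ independent of $R$. Choose $R=15C_3m^2$ and
$$\Omega(y)=3C_3\sqrt m\,\big(\sqrt{R^2+\|y\|^2}-R\big).$$
This gives (i).

If $\|y\|\ge R$, then $\|\nabla\Omega\|\ge2C_3\sqrt m$. If $\|y\|<R$ and $|\langle u_n,y\rangle|<1$, the index from Lemma 4(iii) satisfies
$$\langle u_i,\nabla(\Phi+\Omega)\rangle\le-\tfrac25+3C_3m^{3/2}/R\le-\tfrac15.$$
Hence
$$\|y\|\ge R\ \text{ or }\ |\langle u_n,y\rangle|<1\quad\Longrightarrow\quad\|\nabla(\Phi+\Omega)(y)\|\ge\tfrac15. \tag{8}$$

(ii) Let $z=U^\top y$. Let $k=k(y)$ be the last index with $|z_k|>1/(4\sqrt n)$, or 0 if there is none. With a fresh coin $\xi\sim\mathrm{Bernoulli}(p)$, return
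$$\hat\nabla\Phi(y)=\nabla\Phi_k(y)+\frac\xi p\big(\nabla\Phi_{k+1}(y)-\nabla\Phi_k(y)\big). \tag{9}$$
By Lemma 4(ii), $\Phi=\Phi_{k+1}$ near $y$, so (9) is unbiased. The difference in (9) vanishes if $k=n$. Otherwise $\|z-P_kz\|\le\frac14$ and
$$\nabla F(z)-P_k\nabla F(P_kz)=P_k\big(\nabla F(z)-\nabla F(P_kz)\big)+\partial_{k+1}F(z)e_{k+1},$$
which has norm $O(1)$. Also $|F(z)-F(P_kz)|\,\|\nabla\beta\|\le C$. So the variance is at most $C/p$.

(iii) Let $N_t$ be the number of coins equal to 1 before call $t$. Treat the outputs as further query points that receive no answer. Consider a shadow oracle that computes $k(y)$ at call $t$ among the indices $i\le N_t$ only.

Fix the coins and the algorithm's randomness. By (9) and induction, the $t$-th shadow query $y_t$ depends only on the $u_i$ with $i\le N_t$. Thus, for $i>N_t$,
$$\mathbb E\big[\langle u_i,y_t\rangle^2\mathbf 1\{\|y_t\|\le2R\}\big]\le\frac{4R^2}{d_s-n}.$$
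For large $d_s$, Markov's inequality and a union bound show that, with probability at least $0.95$, every $y_t$ has $\|y_t\|>2R$ or $k(y_t)\le N_t$. Both oracles return zero when $\|y_t\|>2R$, so on this event the two runs coincide.

By Markov's inequality, fewer than $n$ coins equal 1 with probability at least $0.95$. On both events, every output satisfies the hypothesis of (8). ∎

#### 2) Proof of Theorem 1

Take $D_1=D$ for part (a) and $D_1=\sqrt d\,D$ for part (b). Let
$$W=\max\big\{\Delta,\ \min\{LD^2,\zeta D_1\}\big\}.$$
By (2), it suffices to show $q_s\ge cW/\Delta$.

Suppose first that $W>\Delta$. Take the trap of Lemma 2 or Lemma 3, respectively. For a small constant $c_1$, set
$$\lambda=\frac{10\epsilon}{c_1L},\qquad m=\Big\lfloor\frac{c_1\sqrt{LW}}{10\epsilon}\Big\rfloor .$$
Then $m\ge2$ by (4), and $10\epsilon\lambda m^2\le c_1W$. Draw $\Phi$ independently of the trap, and define
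$$f(x,y)=g(x)+10\epsilon\lambda\big[\chi(x)\Phi(y/\lambda)+\Omega(y/\lambda)\big]. \tag{10}$$
The server's oracle returns $10\epsilon[\chi(x)\hat\nabla\Phi(y/\lambda)+\nabla\Omega(y/\lambda)]$. With $p=C\epsilon^2/\sigma^2\le1$, its variance is at most $\sigma^2$. We check the remaining assumptions on validity.

- *Gap.* We have $f(0,0)=g(0)$ and $f\ge\inf g$.
- *Smoothness.* The $xx$, $xy$ and $yy$ Hessian blocks of $f-g$ have norms at most $Cc_1W/D^2$, $C\epsilon\sqrt m/D$ and $Cc_1L$. Since $W\le LD^2$, each is at most $Cc_1L$. So $f$ is $L$-smooth for small $c_1$.
- *Mismatch.* We have $\|\nabla_xf-\nabla g\|\le Cc_1W/D_1\le\zeta$.
- *Alignment.* By (T2) and $\Phi\ge0$, we have $\langle\nabla_xf,\nabla g\rangle\ge\|\nabla g\|^2$.

The last inequality implies $\|\nabla_xf\|\ge\|\nabla g\|$, so $\|\nabla f\|^2\ge\mathcal E$. Moreover, $\|\nabla_xf\|\le\sigma+\zeta$. Since $q_c\ge1$ gives $W\le d\Delta$, we also have $\|\nabla_yf\|\le C\epsilon\sqrt m\le C(d\epsilon^2L\Delta)^{1/4}$.

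Now suppose $Q_s\le m^2/(20p)$. The clients receive no feedback, so (T3) applies. Given all client-side variables, the server is an algorithm of the kind covered by Lemma 5. With probability at least $0.8$, the instance is therefore valid and each output satisfies one of two conditions:

- $\|\nabla g(x^i)\|\ge2\epsilon$;
- $\chi(x^i)=1$, in which case $\|\nabla_yf(x^i,y^i)\|\ge10\epsilon/5=2\epsilon$.

By averaging, some fixed valid instance has $\mathbb E\min_i\mathcal E\ge3.2\epsilon^2$. An $\epsilon$-accurate protocol must therefore have
$$Q_s>\frac{m^2}{20p}\ge\frac{cQ_0W}{\Delta}.$$

If $W=\Delta$, use (10) with $\ell\equiv0$ and $\chi\equiv1$. The gap is at most $Cc_1\Delta\le\Delta$, and $f$ does not depend on $x$. Lemma 5 gives the same conclusion. ∎

### C. Proof of Theorem 2

The following lemma absorbs the finite-difference error.

**Lemma 6 (Perturbed descent).** *Let $\psi\ge0$ be $L$-smooth with $\psi(z_0)\le\Delta$. Suppose that for $0\le t<T$,*
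$$\mathbb E\psi(z_t')\le\mathbb E\psi(z_t)-a_t+b_t,\qquad\mathbb E\|z_{t+1}-z_t'\|^2\le\frac\Delta{LT^2},$$
*with $a_t,b_t\ge0$. Then $\sum_ta_t$ and every $\mathbb E\psi(z_t)$ are at most $6\Delta+3\sum_tb_t$.*

*Proof.* Since $\|\nabla\psi\|^2\le2L\psi$, Young's inequality gives $\psi(z+e)\le(1+1/T)\psi(z)+LT\|e\|^2$. Therefore
$$\mathbb E\psi(z_{t+1})\le(1+1/T)\big(\mathbb E\psi(z_t)-a_t+b_t\big)+\Delta/T .$$
Unroll this recursion, using $\psi\ge0$ and $1\le(1+1/T)^j\le3$ for $0\le j\le T$. ∎

**Client estimates.** Compare (1) with $d\langle\nabla\ell,u\rangle u$. By Assumption 1, their difference has second moment at most $d^2L^2\mu^2$. For any vector $a$,
$$\mathbb E\big[d^2\langle a,u\rangle^2uu^\top\big]=\tfrac d{d+2}\big(\|a\|^2I+2aa^\top\big)\preceq3\|a\|^2I .$$
The client update therefore has the form
$$x_{t+1}=x_t'+e_t,\qquad x_t'=x_t-\eta_c\big(\nabla g(x_t)+n_t\big).$$
Given the past, $n_t$ has mean zero and covariance at most $\frac3B(\sigma^2+\|\nabla g(x_t)\|^2)I$. By (3), $\mathbb E\|e_t\|^2\le\min\{D^2,\Delta/L\}/T^2$.

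Write $G_t=\mathbb E\|\nabla g(x_t)\|^2$. We have $L\eta_c\le\frac12$ and $\kappa L\eta_c\sigma^2/B=400\kappa\epsilon^2/q_c$. In particular, $3\kappa L\eta_c/B\le\frac12$. Assumption 3 now gives
$$\mathbb Eg(x_t')\le\mathbb Eg(x_t)-\frac{\eta_c}2G_t+\frac{3\kappa L\eta_c^2\sigma^2}{2B}.$$
Applying Lemma 6 to $g-\inf g$ yields
$$\frac1T\sum_tG_t\le0.06\epsilon^2+\frac{3600\kappa\epsilon^2}{q_c}\le\frac{\epsilon^2}8,\qquad\mathbb Eg(x_t)-\inf g\le C\Delta. \tag{11}$$
It follows that
$$L\eta_c^2\sum_tG_t\le C\Delta,\qquad\eta_c^2\sum_t\mathbb E\|n_t\|^2\le\frac{6d\sigma^2\eta_c^2T}B\le CD^2. \tag{12}$$

**Part (a).** A server step changes $\mathbb Ef$ by at most
$$-\tfrac{\eta_s}2\mathbb E\|\nabla_yf\|^2+\tfrac L2\eta_s^2\sigma^2. \tag{13}$$
By alignment, the move from $x_t$ to $x_t'$ increases $\mathbb Ef$ by at most $\frac L2\eta_c^2(G_t+\mathbb E\|n_t\|^2)$. Apply Lemma 6 to $f-\inf f$, one round at a time, and use (12). At the output,
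$$\mathbb E\|\nabla_yf\|^2\le\frac{C(\Delta+LD^2)}{\eta_sQ_s}+3L\eta_s\sigma^2\le\frac{C\epsilon^2(1+d/q_c)}{q_s}+\frac{\epsilon^2}{16}\le\frac{\epsilon^2}8 .$$
Together with (11), this proves (a).

**Part (b).** By (11) and (13), it suffices to show that for every $t$,
$$\mathbb Ef(x_t,0)-\inf f\le C(\Delta+\zeta D).$$
The function $f(\cdot,0)-g$ is $\zeta$-Lipschitz. So (11) gives, for any fixed $\bar x$,
$$\mathbb Ef(x_t,0)\le f(\bar x,0)+C\Delta+\zeta\,\mathbb E\|x_t-\bar x\|. \tag{14}$$

If $\zeta\le\epsilon$, take $\bar x=0$. The $n_t$ are martingale differences, so (11) and (12) give $\mathbb E\|x_t\|\le\eta_cT\epsilon+CD=200\Delta/\epsilon+CD$. The claim follows from (14).

If $g$ is convex, let $\bar x_t$ be exact gradient descent on $g$ from 0 with step $\eta_c$. Then $\frac{\eta_c}2\sum_t\|\nabla g(\bar x_t)\|^2\le\Delta$, so alignment and smoothness give $f(\bar x_t,0)\le f(0,0)+\Delta$. The map $I-\eta_c\nabla g$ is nonexpansive. Hence $\delta_t=(\mathbb E\|x_t-\bar x_t\|^2)^{1/2}$ satisfies
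$$\delta_{t+1}\le\big(\delta_t^2+\eta_c^2\mathbb E\|n_t\|^2\big)^{1/2}+D/T .$$
By induction and (12),
$$\delta_t\le\Big(\eta_c^2\sum_{j<t}\mathbb E\|n_j\|^2\Big)^{1/2}+\frac{tD}T\le CD.$$
Apply (14) with $\bar x=\bar x_t$.

Finally, $\|\nabla f\|\le\sqrt{\mathcal E}+\zeta$. Minkowski's inequality gives the last statement of the theorem. ∎

### D. Proof of Corollary 1

For the upper bounds, take $T=\lceil400L\Delta/\epsilon^2\rceil$. Let $q_c$ and $q_s$ be large constant multiples of the table entry, rounding $B$ and $S$ upward. Use Theorem 2(a) for the first two rows and Theorem 2(b) for the last two.

For the lower bounds, suppose $q_c+q_s=q$. We may assume $q\le\sqrt d$. Enlarge the client budget to $q'=\max\{q,1\}$. Theorem 1(a) gives
$$q\ge c_0\big(1+\min\{d/q',\ \bar\zeta\sqrt{d/q'}\}\big),$$
and hence $q\ge c\big(1+\min\{\sqrt d,(\bar\zeta^2d)^{1/3}\}\big)$. This proves rows one, three and four.

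In row two, $q'Q_0\le\sqrt d\,(L\Delta/\epsilon^2)^2\le e^{c_0d}$. Theorem 1(b) then gives $qq'\ge c_0d$, so $q\ge c\sqrt d$. ∎
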